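\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\e}{\varepsilon}

\title{Sampling discretization error for classes with small smoothness:
a proof with one net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be a uniformly bounded class of real continuous functions whose
entropy numbers in the uniform norm are at most $n^{-r}(\log(n+1))^b$, where
$0<r<1/2$ and $b\ge0$. Temlyakov proved that the square of the $L_2$ norm can
be discretized on $W$, with $m$ points and equal weights, with absolute error
$O(m^{-r}(\log(m+1))^b)$. The earlier proofs use chaining along a sequence of
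nets. We give a short self-contained proof with a single net. Its size is
chosen by an extremal condition, under which the error on the net is absorbed
into the quantity being estimated.
\end{abstract}

\section{Introduction}

The subject of this note is the theorem of Temlyakov \cite{T22} that bounds the
error of sampling discretization by entropy numbers. Our aim is to simplify its
proof. We state the results in this section, and compare our argument with the
earlier ones in Section \ref{Disc}.

{\bf Discretization error and entropy numbers.} Throughout, $\mu$ is a Borel
probability measure on a compact set $\Omega\subset\R^d$, and a \emph{class} is
a nonempty set of real continuous functions on $\Omega$ that is bounded in the
uniform norm $\|\cdot\|_\infty$. For a class $W$ and $1\le q<\infty$ let
$$
er_m(W,L_q):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\ \sup_{f\in W}
\left|\int_\Omega|f|^q\,d\mu-\frac1m\sum_{j=1}^m|f(\xi^j)|^q\right|.
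$$
For $n\in\N$ the entropy number $\e_n(W)$ is the infimum of those $\e>0$ for
which $W$ has an $\e$-net $N\subset W$ in the uniform norm with $|N|\le2^n$.
For $n=0$ we adopt the convention
$$
\e_0(W):=\sup_{f\in W}\|f\|_\infty,
$$
which corresponds to the net $\{0\}$. The following is Theorem 1.1 of
\cite{T22}.

\begin{Theorem}\label{IT1}
Let $0<r<1/2$ and $b\ge0$. Suppose that a class $W$ satisfies
$\|f\|_\infty\le M$ for all $f\in W$, and
\begin{equation}\label{I1}
\e_n(W)\le n^{-r}(\log(n+1))^b,\qquad n\in\N.
\end{equation}
Then
$$
er_m(W,L_2)\le C(M,r,b)\,m^{-r}(\log(m+1))^b,\qquad m\in\N.
$$
\end{Theorem}

The case $b=0$ appeared in \cite{T18}. Both \cite{T18} and \cite{T22} deduce the
bound from a tail estimate of learning theory (see \cite{Tbook}, Section 4.3.3).
Kosov and Temlyakov \cite{KT} later gave two proofs and treated all
$q\in[1,\infty)$. One uses symmetrization and Dudley's entropy bound \cite{Du},
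and the other is a direct chaining argument with Bernstein's inequality. All
these proofs sum the contributions of nets at many scales.

We work at one scale. Fix $m\in\N$ and let $\xi^1,\dots,\xi^m$ be independent
random points with distribution $\mu$. For a class $F$ put
$$
L(g):=\int_\Omega g\,d\mu-\frac1m\sum_{j=1}^m g(\xi^j),\qquad
D(F):=\bbE\sup_{g\in F}|L(g)|.
$$
The supremum is lower semicontinuous in $(\xi^1,\dots,\xi^m)$, hence measurable.
We write $[x]$ for the integer part of $x$.

\begin{Theorem}\label{IT2}
For every class $F$, every $r\in(0,1/2)$ and every $m\in\N$ there is an integer
$n$, $1\le n\le m$, such that
$$
D(F)\le\frac{16}{1-2r}\Big(\frac nm\Big)^r\e_{[n/2]}(F).
$$
\end{Theorem}

Theorem \ref{IT1} follows on taking $F=\{f^2:f\in W\}$. Up to an absolute
constant, Theorem \ref{IT2} can also be obtained by chaining, so our
contribution is the proof and not the bound. Section \ref{B} contains the
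complete proofs of both theorems. In Section \ref{C} we note the consequences
for numerical integration and for other values of $q$.

\section{Proof of Theorem \ref{IT1}}
\label{B}

Let $1\le n\le m$. We call a class \emph{$n$-admissible} if it has at most $2^n$
elements or if $n=m$. Thus every class is $m$-admissible. We begin with the
standard bound for an expected maximum (see \cite{Ho} and \cite{BLM},
Section 2.5), and include its proof.

\begin{Lemma}\label{BL1}
If $U$ is $n$-admissible and $\|u\|_\infty\le\delta$ for all $u\in U$, where
$\delta>0$, then $D(U)\le4\delta\sqrt{n/m}$.
\end{Lemma}

\begin{proof}
For $n=m$ this follows from $|L(u)|\le2\delta$. Let $|U|\le2^n$. Each $L(u)$ is
the average of $m$ independent variables $Y$ with $\bbE Y=0$ and
$|Y|\le2\delta$. By convexity,
$\bbE e^{tY}\le\cosh(2t\delta)\le e^{2t^2\delta^2}$ for $t\in\R$. Hence
$\bbE e^{\pm\lambda L(u)}\le e^{2n}$ for $\lambda:=\sqrt{nm}/\delta$, and
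Jensen's inequality gives
$$
e^{\lambda D(U)}\le\sum_{u\in U}
\bbE\big(e^{\lambda L(u)}+e^{-\lambda L(u)}\big)\le2^{n+1}e^{2n}\le e^{4n}.
\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{IT2}]
Put $\alpha:=1/2-r>0$ and
$$
D_n:=\sup\{D(A):\ A\subset F\text{ is $n$-admissible}\},\qquad 1\le n\le m.
$$
These numbers are finite, and $D_m=D(F)$. \emph{Choose $n$ for which
$D_n/n^\alpha$ is largest}, and let $k:=[n/2]$.

Take $\e>\e_k(F)$ and an $\e$-net $N\subset F$ with $|N|\le2^k$; if $k=0$, take
$N=\{0\}$. Then
\begin{equation}\label{B1}
D(N)\le2^{-\alpha}D_n.
\end{equation}
Indeed, for $k\ge1$ the choice of $n$ gives $D(N)\le D_k\le(k/n)^\alpha D_n$, and
for $k=0$ we have $D(N)=0$.

Let $A\subset F$ be $n$-admissible. For each $g\in A$ pick $g'\in N$ with
$\|g-g'\|_\infty\le\e$. There is one residual for each $g$, so the class
$U:=\{g-g':g\in A\}$ is also $n$-admissible. Since $L(g)=L(g')+L(g-g')$,
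inequality (\ref{B1}) and Lemma \ref{BL1} give
\begin{equation}\label{B2}
D(A)\le D(N)+D(U)\le2^{-\alpha}D_n+4\e\sqrt{n/m}.
\end{equation}
Take the supremum over $A$, let $\e\downarrow\e_k(F)$, and move
$2^{-\alpha}D_n$ to the left side. As $1-2^{-\alpha}\ge\alpha/2$, we get
$D_n\le(8/\alpha)\,\e_k(F)\sqrt{n/m}$. Using the choice of $n$ once more,
$$
D(F)=D_m\le\Big(\frac mn\Big)^\alpha D_n
\le\frac8\alpha\Big(\frac nm\Big)^r\e_k(F). \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{IT1}]
Let $F:=\{f^2:f\in W\}$. An infimum does not exceed a mean, so
$er_m(W,L_2)\le D(F)$. Since $|s^2-t^2|\le2M|s-t|$ on $[-M,M]$, we have
$\e_k(F)\le2M\e_k(W)$ for all $k\ge0$. Finally, for $1\le n\le m$,
\begin{equation}\label{B3}
n^r\e_{[n/2]}(W)\le B(\log(m+1))^b,\qquad B:=\max\{2,\,M(\log2)^{-b}\}.
\end{equation}
For $n=1$ this holds because $\e_0(W)\le M$, and for $n\ge2$ it follows from
(\ref{I1}) and $n/3\le[n/2]\le m$. Theorem \ref{IT2} now gives the assertion
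with $C(M,r,b)=32MB/(1-2r)$.
\end{proof}

\section{A connection to numerical integration}
\label{C}

Denote by
$$
\kappa_m^Q(W):=\inf_{\xi^1,\dots,\xi^m\in\Omega}\ \sup_{f\in W}|L(f)|
$$
the optimal error of cubature formulas with $m$ knots and equal weights.
Theorem \ref{IT2} also covers this quantity, the other $L_q$ norms and the
endpoint $r=1/2$.

\begin{Corollary}\label{CC1}
Let $0<r\le1/2$, $b\ge0$ and $1\le q<\infty$. Suppose that a class $W$ satisfies
(\ref{I1}) and $\|f\|_\infty\le M$ for all $f\in W$. Then for $m\in\N$ both
$\kappa_m^Q(W)$ and $er_m(W,L_q)$ are at most
$$
C(M,r,b,q)\,m^{-r}(\log(m+1))^{\beta},
$$
where $\beta=b$ if $r<1/2$, and $\beta=b+1$ if $r=1/2$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{IT2} to $F=W$ and to $F=\{|f|^q:f\in W\}$. In the second case
$\e_k(F)\le qM^{q-1}\e_k(W)$ for $k\ge0$. For $r<1/2$ it remains to use
(\ref{B3}). For $r=1/2$ inequality (\ref{B3}) is still valid, and we apply
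Theorem \ref{IT2} with the exponent $1/2-\alpha$, where $\alpha:=1/\ln(8m)<1/2$.
Since $(m/n)^\alpha\le e$, this yields
$$
D(F)\le8e\ln(8m)\,(n/m)^{1/2}\e_{[n/2]}(F),
$$
and (\ref{B3}) completes the proof.
\end{proof}

These bounds are known. For $er_m(W,L_q)$ they are Theorem 1.2 of \cite{KT}. For
$\kappa_m^Q(W)$ and $r<1/2$ the bound is Theorem 4.4 of \cite{T22}, where $W$ is
also assumed to be invariant under the maps $f\mapsto(f\pm1)/2$.

\section{Discussion}
\label{Disc}

We first explain why one net is enough. It is observed in Section 6 of
\cite{T22} that, for $b=0$, a single net and Hoeffding's inequality give only
the rate $m^{-r/(1+2r)}$. In that argument the probabilistic estimate is applied
to the net, and the residuals are bounded by their uniform norms. In (\ref{B2})
the probabilistic estimate is applied to the residuals. The net needs no
estimate of its own: it is a subclass of $F$ with half as large a logarithmic
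size, so by the choice of $n$ it accounts for at most a fixed fraction of $D_n$.
The restriction $r<1/2$ is exactly the condition that this fraction,
$2^{r-1/2}$, is less than one. The index $n$ depends on $F$ and $\mu$, which is
why (\ref{I1}) is assumed for all indices although only one is used.

Second, we compare with the shortest earlier route known to us, which is
Dudley's chaining stopped at a finite level (see, for example, \cite{SS}, and
Theorem 2.2 of \cite{KT}). There one chooses nets at about $\log_2m$ levels,
attaches to each function a chain of approximants, and expands the function in
a telescoping sum. One then counts and estimates the links at every level, sums
these estimates, and bounds the last remainder separately. Our proof shares
Lemma \ref{BL1} with that route, and applies it once. The sequence of nets, the
chains and the summation are replaced by the choice of the largest of $m$
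numbers. Symmetrization, the distribution of a failure probability among the
levels, and the inversion of the function $n^{-r}(\log(n+1))^b$, which occur in
one or another of the proofs in \cite{T22} and \cite{KT}, are not needed either.

Third, the ingredients have a history. The splitting $g=g'+(g-g')$ in (\ref{B2})
is one step of the chaining of Kolmogorov and Dudley. If it is iterated over
$n=m,[m/2],\dots$, it produces Dudley's sum. The point of this note is that for
Theorem \ref{IT1} it need not be iterated. Bounding a quantity by a fraction of
itself is also a familiar device. Tomczak-Jaegermann \cite{TJ} used it for
weighted suprema of entropy numbers in the duality problem, and it underlies
van Handel's contraction principle \cite{vH}, where the absorbed quantity is a
chaining functional. The form of Theorem \ref{IT2} is modeled on Carl's
inequality \cite{Ca}. We do not know of an earlier proof of Theorem \ref{IT1}
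that applies absorption directly to the expected errors $D_n$.

Finally, our argument is designed for the estimate in Theorem \ref{IT1}. It
bounds the mean error of random points, and we make no claim to reprove the
exponential tail estimates of \cite{T22} and \cite{KT}. For irregular sequences
of entropy numbers, the bound by Dudley's sum in Theorem 1.3 of \cite{KT} can be
more precise than Theorem \ref{IT2}.

\end{document}
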